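# THE MINIMAX ERROR OF PROJECTIVE HEATMAP READOUT VIA PLANAR SHADOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A readout turns a heatmap on real projective space into one predicted line. Veronese soft-argmax is known to err by at most $t/(1-t)$ when the expected chordal distance to the target is at most $t<1/2$. We determine the smallest worst-case error of *any* readout, for every $t$ and in every dimension. It is an explicit function of $t$ alone, and it stays below the trivial value one exactly when $t<2/\pi$. Veronese soft-argmax attains it below $1/2$. Above $1/2$, every readout that is continuous, or that uses only the Veronese average, can return a line orthogonal to the target. We reach the optimum on the remaining range with a *shadow readout*, which projects the heatmap to its principal plane, reweights it and finds the farthest vertex of a polygon. One member of this family errs by at most $\pi/2$ times the expected distance on every heatmap, and no smaller factor is possible.

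## 1 INTRODUCTION

One heatmap can be good evidence for several different targets. A readout must answer for all of them with a single prediction, so some error is unavoidable. For targets in real projective space, El-Zein et al. (2026) introduced Veronese soft-argmax (VSmax), which returns the extrinsic mean of the heatmap (Bhattacharya & Patrangenaru, 2003). Their Theorem 1 bounds its error by $\bar d/(1-\bar d)$ when the expected chordal distance $\bar d$ to the target is below $1/2$. It also bounds the squared error by twice the training loss. This leaves open how well other readouts can do, and whether recovery must stop at $\bar d=1/2$.

Matrix perturbation theory already gives more for VSmax itself. The $\sin2\Theta$ theorem of Davis & Kahan (1970) yields the bound $\sin(\frac12\arcsin 2\bar d)$, which is sharp as an eigenvector estimate (see Seelmann, 2014, Remark 2.9). It too ends at $1/2$. Among metric averages, the barycentre in a nonpositively curved space lies within $\bar d$ of the target (Sturm, 2003), and a median in any metric space lies within $2\bar d$ by the triangle inequality. In positive curvature, Boukhateb et al. (2026) prove that barycentres are Lipschitz in the 1-Wasserstein distance for measures supported in a suitable ball. Heatmaps satisfy no such support condition.

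We take the viewpoint of optimal recovery (Micchelli & Rivlin, 1977) and optimise over all readouts. On the projective line, this becomes a perimeter problem for polygons. The main step is an inequality that reduces every higher dimension to that case without losing a constant. We prove the following.

- **The exact minimax error.** We give matching upper and lower bounds at every concentration level and in every dimension. The threshold for nontrivial recovery is $2/\pi$ (Theorem 1).
- **A readout that works beyond $1/2$.** The shadow readout is optimal on $[1/2,2/\pi]$. It also lowers the unconditional error factor from $2$, the exact value for VSmax, to the optimal $\pi/2$.
- **The limits of Veronese averaging.** VSmax is minimax among all readouts below $1/2$, and it is minimax under any bound on its training loss. To go beyond $1/2$, a readout must use more than second moments and must be discontinuous (Proposition 1).

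## 2 PROBLEM FORMULATION AND GEOMETRIC BACKGROUND

### 2.1 Heatmaps on projective space

Fix $m\ge2$. We represent a point of $\mathbb{RP}^{m-1}$, called a line, by either of its unit vectors in $\mathbb R^m$. Undirected image lines correspond to $m=3$. The chordal distance is $d(x,y)=\sqrt{1-(x^\top y)^2}$.

A heatmap $P$ assigns probabilities $p_i$ to finitely many unit vectors $x_i$, its cells. For a target $x^\star$, the dispersion, second-moment matrix and Veronese loss are

$$\bar d(P,x^\star)=\sum_ip_i\,d(x_i,x^\star),\qquad M=\sum_ip_i\,x_ix_i^\top,\qquad \mathcal L_{\rm vs}=\|M-x^\star x^{\star\top}\|_F^2 .$$

VSmax returns a unit leading eigenvector $\hat x$ of $M$.

### 2.2 Worst-case error and limitations of readouts

**Definition 1 (Worst-case error).** A readout $\mathcal R$ is any map from heatmaps to lines. Its worst-case error at level $t\in(0,1]$ is

$$e_{\mathcal R}(t)=\sup\{\,d(\mathcal R(P),x^\star):\ \bar d(P,x^\star)\le t\,\},$$

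where the supremum runs over heatmaps and targets.

The optimal value is described by a polygon. For $0<\gamma<\pi/2$, divide $\pi/2$ by $\gamma$ with remainder and put

$$\frac\pi2=k\gamma+\eta,\quad k\in\mathbb N,\quad 0\le\eta<\gamma,\qquad T(\gamma)=k\tan\gamma+\tan\eta. \tag{1}$$

The function $T$ increases continuously from $\pi/2$ to $\infty$ (Appendix A.1).

**Definition 2 (Polygon modulus).** For $0<t<2/\pi$, let

$$\varphi_*(t)=\cos\gamma,\qquad\text{where } T(\gamma)=1/t. \tag{2}$$

Set $\varphi_*(0)=0$, and $\varphi_*(t)=1$ for $t\ge2/\pi$.

For $t\le1/2$ this reduces to $\varphi_*(t)=\sin(\frac12\arcsin2t)$. Between $1/2$ and $2/\pi$ the curve has infinitely many pieces. They meet at the points $\big(\frac1n\cot\frac\pi{2n},\ \cos\frac\pi{2n}\big)$, $n\ge2$, which correspond to $n$ equally spaced lines in a plane.

**Proposition 1 (Obstructions to recovery).** *Let $m\ge2$.*

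*(a) For $0<t<2/\pi$ there is a heatmap that has dispersion $t$ about each of its cells, and such that every line is at distance at least $\varphi_*(t)$ from some cell. Hence $e_{\mathcal R}(t)\ge\varphi_*(t)$ for every readout and every $t\in(0,1]$.*

*(b) If $\mathcal R(P)$ depends only on $M$, then $e_{\mathcal R}(1/2)=1$.*

*(c) Let $t>1/2$. Suppose that, on each fixed finite grid, $\mathcal R$ is continuous in the probabilities when restricted to heatmaps with $\min_x\bar d(P,x)\le t$. Then $e_{\mathcal R}(t)=1$.*

The proof is in Appendix A.2. By (b), no change to the decoder of VSmax can extend its range. The next section returns to the cells after computing $M$.

## 3 THE SHADOW READOUT

### 3.1 Projection and reweighting

Let $E$ be the plane spanned by orthonormal eigenvectors for the two largest eigenvalues $\lambda_1\ge\lambda_2$ of $M$. Write $\Pi$ for the orthogonal projection onto $E$, and $J$ for a quarter-turn of $E$. The *shadow* of $P$ is the heatmap in $E$ with cells and probabilities

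$$u_i=\frac{\Pi x_i}{\|\Pi x_i\|},\qquad q_i=\frac{p_i\|\Pi x_i\|^2}{\Lambda},\qquad\Lambda=\lambda_1+\lambda_2. \tag{3}$$

Cells with $q_i=0$ are dropped. The dispersion of the shadow about a unit vector $u\in E$ is

$$f(u)=\sum_iq_i\,d(u_i,u)=\sum_iq_i\,|(Ju_i)^\top u|. \tag{4}$$

The last expression extends $f$ to a seminorm on $E$, linear on each sector between consecutive vectors $\pm u_i$. Its integral over any half of the unit circle is $2$, so its mean is $2/\pi$. This is Cauchy's perimeter formula for the polygon $Z=\sum_iq_i[-Ju_i,Ju_i]$, whose support function is $f$.

### 3.2 Geometric recovery

For $1/2\le t<2/\pi$, let $K$ be the set of unit vectors $u\in E$ with $f(u)\le t$. It is closed and symmetric, and it is not the whole circle. If $K$ is empty, $\mathcal R_t$ returns a fixed line. If $K=\{\pm u\}$, it returns $u$. Otherwise it proceeds as follows.

1. Mark the boundary points of $K$ in the circle, and those $\pm u_i$ that lie in $K$.
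2. For each pair $n,n'$ of consecutive marked points, find $v\in E$ with
$$v^\top n=f(n),\qquad v^\top n'=f(n'). \tag{5}$$
3. Choose a longest such $v$ and return $Jv/\|v\|$.

The vectors $v$ are the vertices of a polygon circumscribed about $Z$. Appendix A.3 checks that the steps are well defined.

At the endpoint, $\mathcal R_{2/\pi}$ returns $Jn$ for a unit vector $n$ that maximises $f$. Equivalently, it maximises $\sum_iq_i|u_i^\top y|$ over unit $y\in E$. This is the $L^1$ principal axis of the shadow in the sense of Kwak (2008).

Ties are resolved by fixed rules that depend only on $M$ and $f$. Once the shadow of $N$ cells is formed, either readout needs one angular sort and one sweep, for $O(N\log N)$ operations.

## 4 THEORETICAL ANALYSIS

Proposition 1(a) gives a lower bound for every readout. VSmax and the shadow readouts together attain it.

**Theorem 1 (Minimax recovery on real projective space).** *Let $m\ge2$, let $P$ be a heatmap and $x^\star$ a target, and write $\bar d=\bar d(P,x^\star)$. Let $\hat x$ be any unit leading eigenvector of $M$.*

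*(i) **Representative invariance.** Each $\mathcal R_t$ depends on $P$ only through the distribution it induces on lines.*

*(ii) **Optimal recovery at every level.** If $\bar d<1/2$, then $d(\hat x,x^\star)\le\varphi_*(\bar d)$. If $1/2\le t\le2/\pi$ and $\bar d\le t$, then*

$$d(\mathcal R_t(P),x^\star)\le\frac{\varphi_*(t)}{t}\,\bar d. \tag{6}$$

*Consequently,*

$$\min_{\mathcal R}e_{\mathcal R}(t)=\varphi_*(t)\qquad\text{for every } t\in(0,1]. \tag{7}$$

*(iii) **Unconditional recovery.** For every value of $\bar d$,*

$$d(\mathcal R_{2/\pi}(P),x^\star)\le\frac\pi2\,\bar d. \tag{8}$$

*No readout satisfies this for all heatmaps and targets with a smaller constant. Among readouts that depend only on $M$, the best constant is $2$, and VSmax attains it.*

*(iv) **Optimal recovery from the loss.** If $\mathcal L_{\rm vs}<1/2$, then*

$$d(\hat x,x^\star)\le\varphi_*\big(\sqrt{\mathcal L_{\rm vs}/2}\big). \tag{9}$$

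*Over the pairs with $\mathcal L_{\rm vs}\le L$, every readout has worst-case error at least $\varphi_*(\sqrt{L/2})$ if $0<L<1/2$, and equal to $1$ if $L\ge1/2$.*

Appendix A.5 completes the proof. The upper bounds for $\hat x$ are instances of the classical $\sin2\Theta$ estimate, for which we include a short derivation. The new statements are the bounds for $\mathcal R_t$ and optimality among all readouts.

Part (ii) shows that additional dimensions cost nothing. The difficulty is that an admissible target can leave the principal plane, which moves it farther from every prediction in that plane. Write $x^\star=\cos\beta\,u+\sin\beta\,w$ with unit vectors $u\in E$ and $w\perp E$. For unit $y\in E$,

$$d(y,x^\star)^2=d(y,u)^2\cos^2\beta+\sin^2\beta. \tag{10}$$

Put $\kappa_t=t/\varphi_*(t)$. Lemma 3 shows that, when $\bar d\le t$, the dispersion obeys a matching inequality,

$$\bar d^{\,2}\ge f(u)^2\cos^2\beta+\kappa_t^2\sin^2\beta .$$

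A target that leaves the plane therefore gains enough dispersion to cover the extra error. The planar bound $\kappa_t\,d(y,u)\le f(u)$ of Lemma 2 then gives Equation 6.

Since Equation 6 is linear in $\bar d$, each shadow readout is concentration-consistent in the sense of El-Zein et al. (2026): its error tends to zero with the dispersion. Together with (i), this shows that their two requirements on a readout are compatible with minimax accuracy at every level.

Part (iv) separates the two ways of measuring evidence. Under a bound on the loss, VSmax cannot be improved at any level. Under a bound on the dispersion, it can be improved exactly when $1/2\le t<2/\pi$.

## 5 READOUTS ON CONSTRUCTED HEATMAPS

Table 1 evaluates the formulas. No network or simulation is involved.

**Table 1:** Chordal error at level $t$. The last two columns are exact worst-case values, rounded.

| $t$ | Bound $t/(1-t)$ of El-Zein et al. | VSmax | Best readout |
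|---|---|---|---|
| $0.25$ | 0.333 | 0.259 | 0.259 |
| $0.4$ | 0.667 | 0.447 | 0.447 |
| $0.5$ | not applicable | 1 | **0.707** |
| $1/\sqrt3\approx0.577$ | not applicable | 1 | **0.866** |
| $(1+\sqrt2)/4\approx0.604$ | not applicable | 1 | **0.924** |
| $2/\pi\approx0.637$ | not applicable | 1 | 1 |

**Where does the gain come from?** Take $t=1/\sqrt3$ and put masses $1-t$ and $t$ on orthonormal vectors $e_1$ and $e_2$. The dispersions about them are $t$ and $1-t$, so both are admissible targets. VSmax returns $e_2$ and misses $e_1$ by $1$. The shadow readout finds $v=(\pm t,\pm(1-t))$ and returns a line between the two modes, with errors about $0.807$ and $0.591$.

**Can one readout be optimal at all levels?** It cannot. On the same heatmap, optimality at levels $t$ and $1-t$ would require

$$d(y,e_1)\le\sqrt3/2,\qquad d(y,e_2)\le\varphi_*(1-t)<1/2,$$

where the strict inequality follows from $2(1-t)<\sin(\pi/3)$. But $d(y,e_1)^2+d(y,e_2)^2\ge1$ for every unit $y$. An optimal readout must therefore depend on the level.

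## 6 CONCLUSIONS

Projective readout has two thresholds. Below dispersion $1/2$, second moments suffice for the best worst-case prediction. From $1/2$ up to $2/\pi$, they guarantee nothing, while a reweighted planar projection still gives the best possible accuracy. From $2/\pi$ onwards, no readout has worst-case error below one. Both thresholds, and the whole minimax curve, are independent of dimension.

**Outlook.** Our upper bounds hold on every grid, whereas the lower bounds are free to choose the cells. A prescribed coarse grid may allow smaller errors. The shadow readouts are necessarily discontinuous, so their natural use is at inference. We make no claim about their average accuracy on trained heatmaps.

## A MATHEMATICAL FOUNDATIONS AND PROOFS

### A.1 The polygon modulus

**Lemma 1.** *The function $T$ is a strictly increasing continuous bijection from $(0,\pi/2)$ onto $(\pi/2,\infty)$. For $t\le1/2$ we have $\varphi_*(t)=\sin(\frac12\arcsin2t)$. The ratio $\kappa_t=t/\varphi_*(t)\ge t$ satisfies*

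$$\kappa_t\le1/\sqrt2\quad\text{on }[1/2,\,1/\sqrt3],\qquad\kappa_t\le2/3\quad\text{on }[1/\sqrt3,\,2/\pi].$$

*Proof.* On $\frac\pi{2k+2}<\gamma<\frac\pi{2k}$ we have $T'(\gamma)=k(\sec^2\gamma-\sec^2\eta)>0$. At $\gamma=\frac\pi{2n}$, $n\ge2$, both adjacent formulas give $n\tan\frac\pi{2n}$. The limits at $0$ and $\pi/2$ are $\pi/2$ and $\infty$. For $\gamma\ge\pi/4$ we have $T(\gamma)=2/\sin2\gamma$, which gives the closed form.

For the bounds on $\kappa_t$, let $T(\gamma)=1/t$. By $\tan\eta\ge\eta$ and concavity of the sine,

$$\frac1{\kappa_t}=k\sin\gamma+\cos\gamma\tan\eta\ \ge\ k\Big(\sin\gamma+\frac\eta k\cos\gamma\Big)\ \ge\ k\sin\frac\pi{2k}.$$

The right side increases with $k$. If $t\ge1/2$, then $k\ge2$ and it is at least $\sqrt2$. If $t\ge1/\sqrt3$, then $k\ge3$ and it is at least $3/2$. Finally, $\kappa_{2/\pi}=2/\pi<2/3$. ∎

### A.2 Proof of the obstructions

Write $e(\alpha)=(\cos\alpha,\sin\alpha,0,\dots,0)^\top$. Every $y\in\mathbb R^m$ is orthogonal to some $e(\alpha)$.

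*Proof of Proposition 1(a).* Let $T(\gamma)=1/t$. Choose $0=\alpha_0<\dots<\alpha_n=\pi$ whose half-gaps $\theta_j=(\alpha_{j+1}-\alpha_j)/2$ consist of $k$ copies of $\gamma$ and, if $\eta>0$, one copy of $\eta$. For $0\le j<n$, give $e(\alpha_j)$ the mass

$$p_j=\tfrac t2(\tan\theta_{j-1}+\tan\theta_j),\qquad\theta_{-1}=\theta_{n-1}.$$

The masses sum to $tT(\gamma)=1$. Since $\sin\alpha_0=\sin\alpha_n=0$,

$$\bar d(P,e(\alpha_0))=\frac t2\sum_{j=0}^{n-1}\tan\theta_j\,(\sin\alpha_j+\sin\alpha_{j+1})=\frac t2\sum_{j=0}^{n-1}(\cos\alpha_j-\cos\alpha_{j+1})=t.$$

The computation does not depend on the order of the half-gaps, so after a rotation it applies to every cell.

Given a unit vector $y$, choose $e(\alpha)\perp y$. Some cell has a representative $e(\alpha+\epsilon)$ with $|\epsilon|\le\gamma$. Its inner product with $y$ is at most $\sin\gamma$ in absolute value, so its distance from $y$ is at least $\cos\gamma$. Taking that cell as the target for $y=\mathcal R(P)$ gives $e_{\mathcal R}(t)\ge\varphi_*(t)$.

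The case $t\ge2/\pi$ follows because $e_{\mathcal R}$ is nondecreasing and $\varphi_*(t)\to1$ as $t\uparrow2/\pi$. ∎

*Proof of Proposition 1(b).* The heatmaps with mass $1/2$ on each of $e(\alpha)$ and $e(\alpha+\pi/2)$ all have the same $M$, and hence the same prediction $y$. Choose $\alpha$ with $e(\alpha)\perp y$. The target $e(\alpha)$ then has dispersion $1/2$ and error $1$. ∎

Part (c) uses a loop that permutes equivalent targets, a device familiar from continuity obstructions in pose estimation and canonicalisation (Xiang & Li, 2020; Dym et al., 2024).

*Proof of Proposition 1(c).* Choose $\Delta=\pi/(2n)$ with $(1+\Delta)/2\le t$. Use the grid $e(j\Delta)$, $0\le j<2n$, with cell indices taken modulo $2n$. Let $P_j$ put mass $1/2$ on each of the cells $j$ and $j+n$. For $\alpha=(j+\lambda)\Delta$ with $0\le j<n$ and $0\le\lambda\le1$, put

$$P(\alpha)=(1-\lambda)P_j+\lambda P_{j+1}.$$

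This path is continuous and satisfies $P(\pi/2)=P(0)$.

Half of the mass of $P(\alpha)$ is within distance $\Delta$ of $e(\alpha)$, and the other half is within $\Delta$ of $e(\alpha+\pi/2)$. Both targets thus have dispersion at most $t$. With $y_\alpha=\mathcal R(P(\alpha))$, the function

$$G(\alpha)=\big(y_\alpha^\top e(\alpha)\big)\big(y_\alpha^\top e(\alpha+\pi/2)\big)$$

is independent of the sign of $y_\alpha$ and is continuous. Since $G(\pi/2)=-G(0)$, it has a zero. There the prediction is orthogonal to an admissible target. ∎

### A.3 Recovery in the plane

The next proof is a perimeter comparison, in the tradition of extremal problems for convex curves in an annulus (Favard, 1929).

**Lemma 2 (Planar recovery).** *For $1/2\le t\le2/\pi$, the prediction $y=\mathcal R_t(P)$ is well defined. If $u\in E$ is a unit vector with $f(u)\le t$, then $y\in E$ and*

$$\kappa_t\,d(y,u)\le f(u).$$

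*Proof.* For nonzero $v\in E$ and $y=Jv/\|v\|$ we have $d(y,u)=|v^\top u|/\|v\|$. It suffices to show $|v^\top u|\le f(u)$ and $\|v\|\ge\kappa_t$ for a vector $v$ that gives the prediction.

Let first $t=2/\pi$, and let $n$ maximise $f$ on the unit circle. Then $f(n)\ge2/\pi$. Choose $v\in Z$ with $v^\top n=f(n)$. Every point of $Z$ has norm at most $f(n)$, so $v=f(n)n$. Since $\pm v\in Z$, both required inequalities hold.

Now let $t<2/\pi$. The cases $K=\emptyset$ and $K=\{\pm u\}$ are immediate, so exclude them. On each sector of linearity, $f=t$ has at most two unit solutions, so the marked set is finite. It is symmetric, and it is nonempty because $K$ is a nonempty proper closed subset of the circle.

If the marked set were a single antipodal pair, each of the two remaining open half-circles would lie inside or outside $K$. By symmetry, $K$ would be that pair or the whole circle, and both are excluded. Consecutive marked points therefore make an angle in $(0,\pi)$, and Equation 5 has a unique solution.

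*Step 1: every $v$ satisfies $|v^\top u|\le f(u)$ on $K$.* Fix consecutive marked points $n,n'$. The function $g(u)=f(u)-v^\top u$ is sublinear and vanishes at $n$ and $n'$. Hence $g\le0$ on the arc between them.

If a unit vector $u$ lies outside the open arc, its coefficients in the basis $n,n'$ are not both positive. Cancel the negative coefficients by adding nonnegative multiples of $n$ and $n'$. The result is a nonnegative multiple of $n$ or of $n'$, where $g$ vanishes. Sublinearity gives $g(u)\ge0$.

The open arc contains no boundary point of $K$, so it is disjoint from $K$ or contained in it. In the second case it contains no $\pm u_i$, so $f$ is linear on its sector and $g=0$ there. Thus $g\ge0$ on $K$. Applying this to $u$ and $-u$ proves the claim.

*Step 2: some $v$ has norm at least $\kappa_t$.* Consider the arcs that fill a half-circle starting at a marked point. Let their angles be $2\theta_j$, so that $\sum_j\theta_j=\pi/2$. Let $v_j$ be their solutions of Equation 5, and $c_j$ their unit midpoints.

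The endpoints of arc $j$ lie in $K$ and sum to $2\cos\theta_j\,c_j$. Hence $v_j^\top c_j\le t/\cos\theta_j$, and also $v_j^\top c_j\le\|v_j\|$. Since $f(u)\le v_j^\top u$ on the arc, the integral of $f$ over it is at most $2\sin\theta_j\,v_j^\top c_j$. These integrals sum to $2$, so

$$1\le\sum_j\min\{\,t\tan\theta_j,\ \|v_j\|\sin\theta_j\,\}. \tag{11}$$

Suppose that all $\|v_j\|<\kappa_t=t/\cos\gamma$. Choose $0<\gamma'<\gamma$ with all $\|v_j\|\le t/\cos\gamma'$. Put $H(\theta)=\tan\theta-\theta$ and $\theta_j'=\min\{\theta_j,\gamma'\}$. The $j$th term of Equation 11 is at most $t(\theta_j+H(\theta_j'))$. This is immediate if $\theta_j\le\gamma'$. Otherwise, concavity of the sine gives

$$\|v_j\|\sin\theta_j\le\frac t{\cos\gamma'}\big(\sin\gamma'+(\theta_j-\gamma')\cos\gamma'\big)=t\big(\theta_j+H(\gamma')\big).$$

The function $H$ is nonnegative and convex, with $H(0)=0$. Append numbers in $[0,\gamma']$ to the $\theta_j'$ until their sum is $\pi/2$. Whenever two of the numbers lie in $(0,\gamma')$, move them apart at fixed sum until one reaches an endpoint. Neither operation decreases the sum of the values of $H$. The process ends with $\lfloor\pi/(2\gamma')\rfloor$ copies of $\gamma'$, the remainder, and zeros. Therefore $\sum_jH(\theta_j')\le T(\gamma')-\pi/2$.

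Equation 11 now gives $1\le tT(\gamma')<tT(\gamma)=1$, a contradiction. ∎

### A.4 Comparing a heatmap with its shadow

**Lemma 3 (Shadow comparison).** *Let $s=\bar d(P,x^\star)$ and $\kappa\ge s$. Assume that either*

$$\text{(a)}\ \ s\le1/\sqrt3\ \text{ and }\ \kappa\le1/\sqrt2,\qquad\text{or}\qquad\text{(b)}\ \ s\le2/\pi\ \text{ and }\ \kappa\le2/3 .$$

*Write $\Pi x^\star=\cos\beta\,u$ with $u\in E$ a unit vector and $\beta\in[0,\pi/2]$. Then*

$$f(u)\le s,\qquad f(u)^2\cos^2\beta+\kappa^2\sin^2\beta\le s^2. \tag{12}$$

*Proof.* If $m=2$, the shadow is $P$, so $\beta=0$ and $f(u)=s$. Let $m\ge3$. Write $x^\star=\cos\beta\,u+\sin\beta\,w$ with a unit vector $w\perp E$. Decompose a random cell $X\sim P$ as

$$X=a\,Ju+b\,u+c\,w+Y,\qquad Y\perp Ju,\,u,\,w,$$

and put

$$r=\sqrt{a^2+b^2},\qquad A=\mathbb Ea^2,\quad B=\mathbb Eb^2,\quad C=\mathbb Ec^2,\quad D=\mathbb E\|Y\|^2,\qquad F=f(u).$$

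Then $A+B+C+D=1$ and $A+B=\Lambda$. Equation 3 gives $\mathbb E[r|a|]=\Lambda F$. Because $E$ is spanned by leading eigenvectors,

$$\mathbb E[bc]=u^\top Mw=0,\qquad \min\{A,B\}\ge\lambda_2\ge C. \tag{13}$$

*Step 1: a family of lower bounds on $s$.* The distance $d(X,x^\star)$ is the Euclidean norm of

$$\big(|a|,\ \ b\sin\beta-c\cos\beta,\ \ \|Y\|\big).$$

For constants $\omega\in[0,1]$ and $\chi\in[0,\pi/2]$, consider the test vector

$$\Big(\sqrt{a^2+(1-\omega^2)b^2},\ \ \omega b\sin\chi-c\cos\chi,\ \ \|Y\|\Big).$$

The square of its second entry is at most $\omega^2b^2+c^2$, so its norm is at most one. Take the inner product of the two vectors and then the expectation. The mixed term vanishes by Equation 13, leaving

$$s\ge\mathbb E\Big[|a|\sqrt{a^2+(1-\omega^2)b^2}\Big]+\omega B\sin\chi\sin\beta+C\cos\chi\cos\beta+D. \tag{14}$$

*Step 2: the target is not far from $E$.* Set $\omega=1$ and maximise over $\chi$. This gives

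$$s\ge A+D+\sqrt{B^2\sin^2\beta+C^2\cos^2\beta}.$$

The root is nondecreasing in $\beta$, because $B\ge C$.

If $\sin^2\beta\ge1/2$, the root is at least $\sqrt{(B^2+C^2)/2}\ge0.64B+0.28C$. This follows from Cauchy–Schwarz and $2(0.64^2+0.28^2)=0.976\le1$. Using $A\ge C$, we obtain

$$s\ge A+D+0.64B+0.28C\ge0.64\,(A+B+C+D)=0.64>2/\pi,$$

which is excluded in both cases.

If $\sin^2\beta\ge2/5$, the root is at least $\sqrt{0.4B^2+0.6C^2}\ge0.6B+0.2C$, since $0.6^2/0.4+0.2^2/0.6=29/30\le1$. In the same way we obtain $s\ge0.6>1/\sqrt3$, which is excluded in case (a).

Thus $\tan^2\beta<1$ in both cases, and $\tan^2\beta<2/3$ in case (a). It follows that

$$2\sqrt{1-\kappa^2}\ge1+\kappa^2\tan^2\beta. \tag{15}$$

Indeed, in case (a) the left side is at least $\sqrt2$ and the right side is at most $4/3$. In case (b) the left side is at least $2\sqrt5/3>1.49$ and the right side is at most $13/9<1.45$.

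*Step 3: introducing the shadow.* Put $\sigma=\sin\chi\sin\beta$. By Cauchy–Schwarz,

$$\sqrt{a^2+(1-\omega^2)b^2}=\sqrt{\omega^2a^2+(1-\omega^2)r^2}\ \ge\ \sigma\omega|a|+\sqrt{1-\sigma^2}\sqrt{1-\omega^2}\;r.$$

Substitute this in Equation 14. The terms $\sigma\omega A$ and $\sigma\omega B$ add up to $\sigma\omega\Lambda$. Since $C+D=1-\Lambda$, we get

$$s\ge\Lambda\Big(\sigma\omega+\sqrt{1-\sigma^2}\sqrt{1-\omega^2}\,F\Big)+(1-\Lambda)\cos\chi\cos\beta .$$

The maximum of the bracket over $\omega$ is $\sqrt{\sigma^2+(1-\sigma^2)F^2}$. A convex combination of two numbers is at least the smaller one. Hence, for every $\chi\in[0,\pi/2]$,

$$s^2\ge\min\big\{F^2+(1-F^2)\sin^2\chi\sin^2\beta,\ \ \cos^2\chi\cos^2\beta\big\}. \tag{16}$$

*Step 4: choosing $\chi$.* At $\chi=0$, Equation 16 reads $s\ge\min\{F,\cos\beta\}$. Step 2 gives $\cos\beta>1/\sqrt2>s$, so $F\le s$. This is the first claim.

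Now $F\le\kappa<1$, so we may choose $\chi$ with $\cos^2\chi=(1-\kappa^2)/(1-F^2)$. The first entry of the minimum becomes $F^2\cos^2\beta+\kappa^2\sin^2\beta$. The second entry minus the first equals

$$\cos^2\beta\,\Big[\frac{1-\kappa^2}{1-F^2}+(1-F^2)-1-\kappa^2\tan^2\beta\Big].$$

The first two terms in the bracket sum to at least $2\sqrt{1-\kappa^2}$, so the bracket is nonnegative by Equation 15. The minimum is therefore the first entry, which proves the second claim. ∎

### A.5 Proof of the minimax guarantees

We first derive the $\sin2\Theta$ estimate in the form needed. Put $\ell=\sqrt{\mathcal L_{\rm vs}/2}$.

**Lemma 4.** *We have $\ell\le\bar d$ and $d(\hat x,x^\star)\le2\ell$. If $\ell<1/2$, then $d(\hat x,x^\star)\le\varphi_*(\ell)$.*

*Proof.* The identity $\|xx^\top-yy^\top\|_F=\sqrt2\,d(x,y)$ and the triangle inequality give $\ell\le\bar d$.

Choose signs so that $x^\star=\cos\phi\,\hat x+\sin\phi\,z$, with $z\perp\hat x$ a unit vector and $\phi\in[0,\pi/2]$. Put $g=\lambda_1-z^\top Mz\ge0$. The compression of $M-x^\star x^{\star\top}$ to the span of $\hat x$ and $z$ has traceless part

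$$\frac12\begin{pmatrix}g-\cos2\phi&-\sin2\phi\\-\sin2\phi&\cos2\phi-g\end{pmatrix}.$$

Neither compression nor removal of the trace increases the Frobenius norm. Hence

$$4\ell^2\ge(g-\cos2\phi)^2+\sin^22\phi .$$

If $\phi\ge\pi/4$, the right side is at least one, so $2\ell\ge1$. If $\phi<\pi/4$, then $\sin\phi\le\sin2\phi\le2\ell$. Both remaining claims follow from $d(\hat x,x^\star)=\sin\phi$ and Lemma 1. ∎

*Proof of Theorem 1(i).* The matrix $M$ is determined by the distribution on lines. Given $E$, so are the function $f$ and the set of vectors $\pm u_i$ with positive mass. The construction and its tie rules use nothing else. ∎

*Proof of Theorem 1(ii).* For $\bar d<1/2$, apply Lemma 4 and the monotonicity of $\varphi_*$.

Let $1/2\le t\le2/\pi$ and $\bar d\le t$. By Lemma 1, Lemma 3 applies with $\kappa=\kappa_t$, in case (a) if $t\le1/\sqrt3$ and in case (b) otherwise. It gives $f(u)\le\bar d\le t$, so Lemma 2 applies to $u$ and $y=\mathcal R_t(P)$. By Equations 10 and 12,

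$$\kappa_t^2\,d(y,x^\star)^2=\kappa_t^2\,d(y,u)^2\cos^2\beta+\kappa_t^2\sin^2\beta\ \le\ f(u)^2\cos^2\beta+\kappa_t^2\sin^2\beta\ \le\ \bar d^{\,2}.$$

This is Equation 6.

Thus VSmax has worst-case error at most $\varphi_*(t)$ for $t<1/2$, and so does $\mathcal R_t$ for $1/2\le t\le2/\pi$. For larger $t$ the same bound holds for every readout. Proposition 1(a) gives the reverse inequality and proves Equation 7. ∎

*Proof of Theorem 1(iii).* If $\bar d\le2/\pi$, Equation 8 is Equation 6 at $t=2/\pi$. Otherwise its right side exceeds one.

If a readout always errs by at most $c\,\bar d$, Proposition 1(a) gives $1=e_{\mathcal R}(2/\pi)\le2c/\pi$. If it also depends only on $M$, Proposition 1(b) gives $1\le c/2$. Lemma 4 shows that VSmax attains $c=2$. ∎

*Proof of Theorem 1(iv).* Equation 9 is part of Lemma 4.

For $0<L<1/2$, take the heatmap of Proposition 1(a) at $t=\sqrt{L/2}$. It has two cells of mass $1/2$ at distance $2t$. With either cell as the target, the loss is $\frac14\cdot2(2t)^2=L$. Every prediction is at distance at least $\varphi_*(t)$ from one of them.

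For $L\ge1/2$, put mass $1/2$ on each of $e(0)$ and $e(\pi/2)$. Every target $e(\alpha)$ has loss $1/2$, and one of these targets is orthogonal to the prediction. ∎
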